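# Sharp P-hardness thresholds for spectral minimization in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

One Euclidean projection minimizes the spectral radius over an affine family of symmetric $n\times n$ matrices up to the factor $\sqrt n$. We prove that, for every fixed $\varepsilon\in(0,\frac12)$, approximating the optimal value within the factor $n^{1/2-\varepsilon}$ is P-hard under NC reductions. Thus, unless P = NC, no algorithm with polynomial work and polylogarithmic depth improves the exponent. More generally, consider a convex, positively homogeneous, orthogonally invariant function on traceless matrices which is positive away from the origin and has asphericity parameter $\alpha$. The projection gives the factor $1/\alpha$. We show that the factor $n^{-\varepsilon}/\alpha$ is P-hard, provided that it is at least one and that the function can be estimated in NC on a simple family of diagonal matrices. This determines the exponent for all Schatten norms and for the maximal eigenvalue. The main tool is an amplification identity which turns a certificate of polynomial size into a matrix of almost the smallest possible order.

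**Keywords:** Convex optimization, relative accuracy, asphericity, spectral radius, nuclear norm, parallel complexity, P-completeness, gap amplification.

## 1 Introduction

**Motivation.** Nesterov [17] showed that a convex homogeneous function can be minimized over an affine subspace with relative accuracy $\delta$, once its subdifferential at the origin is enclosed between two Euclidean balls centered there. The ratio $\alpha\le1$ of their radii governs the method. The starting point is the projection of the origin onto the subspace, and its value is within the factor $1/\alpha$ of the optimum. For objectives with suitable structure, $O(\frac1{\alpha\delta}\ln\frac1\alpha)$ gradient steps then remove this factor. For the spectral radius of $n\times n$ matrices, $1/\alpha=\sqrt n$.

This approach carried approximation schemes beyond packing and covering problems, but at a price. Packing and covering linear programs need only polylogarithmically many parallel steps for fixed $\delta$ [14], while the iteration bounds of [17] contain a power of the dimension. Later work reduced this power in the polyhedral case (see [5]) and developed cheaper iterations in the matrix case [18]. It is natural to ask whether $\alpha$ describes the problem or only the methods. How much better than the starting point can *any* fast parallel algorithm do?

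For spectral functions we answer this question up to an arbitrarily small power of $n$. Improving the factor $1/\alpha$ by $n^\varepsilon$ is already as hard, in parallel, as an arbitrary polynomial-time computation (Theorems 1 and 4; the latter has a mild computability assumption).

Linear programming is P-hard [4], even approximately [20]. Those reductions give no control of asphericity. The closest published work that we know is by Kalai, Raz and Regev [11], who prove hardness of approximation for linear programs over a fixed polyhedron, under quasi-polynomial reductions. These results do not determine the approximation threshold in our setting. To reach the exponent $\frac12$, a reduction must produce a gap $G$ with matrices of order only slightly above $G^2$. Ordinary tensor powers do not help, since they preserve the exponent.

Several ingredients of the proof have known origins.

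- Comparing a claimed computation with the true one through short fingerprints comes from refereed games and no-signaling proofs [6, 12]. Our fingerprints are small-bias distributions [16].
- Recycling random bits in a product follows [10, 19], and alternating two operations with complementary effects is in the spirit of [3].
- Cayley graphs generated by low-rank matrices appear in [7], and telescoping of local Fourier estimates appears in [13].
- Section 4 plays the role that derandomized graph products [1] play for the clique problem. Here, however, we need exact identities, so every sampling error is kept and becomes a part of the certificate.

**Contents.** In Section 2 we state the result for the spectral radius and introduce our certificates. In Section 3 we construct fingerprints with certificates of polynomial size. Section 4 contains the amplification identity, which is responsible for the sharp exponent. In Section 5 we complete the reduction, and in Section 6 we extend it to general spectral functions. Section 7 gives examples.

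**Notation.** We write $S^n$ for the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. The spectral radius of $X$ is $\rho(X)$. The symbol $\log$ means $\log_2$, and $\mathbb E$ is a uniform average unless stated otherwise.

The field with two elements is $\mathbb B$. For $a,w\in\mathbb B^N$, let $\chi_a(w)=(-1)^{a\cdot w}$. When $w_k$ occurs as a factor of a real function, it means the real number $0$ or $1$. Coordinate vectors are denoted by $e_k$.

NC refers to uniform Boolean circuits of polynomial size and polylogarithmic depth. All hardness statements use NC many-one reductions. We need two standard facts. Evaluating a circuit of NAND gates on given inputs is P-complete [8]. Rank, bases of kernels and images, and solutions of linear systems over the rationals can be computed in NC [2, 15].

## 2 The gap problem and its certificates

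Let $F$ be convex and positively homogeneous of degree one on a linear space of symmetric matrices, with $F(X)>0$ for $X\ne0$. Let $\gamma_0,\gamma_1$ be the best constants in
$$\gamma_0\|X\|_F\le F(X)\le\gamma_1\|X\|_F,$$
and put $\alpha(F)=\gamma_0/\gamma_1$. Consider the problem
$$f^*=\min\{F(X):X\in\mathcal L\},\qquad \mathcal L=A_0+\operatorname{span}\{A_1,\dots,A_q\},\tag{2.1}$$
where $A_0,\dots,A_q$ are linearly independent rational matrices. Then $f^*>0$. The projection $X_0$ of the origin onto $\mathcal L$ is computable in NC. As in [17, Theorem 1], comparison with a minimizer $X^*$ gives
$$F(X_0)\le\gamma_1\|X_0\|_F\le\gamma_1\|X^*\|_F\le f^*/\alpha(F).\tag{2.2}$$

In the *gap problem with factor $G\ge1$*, we are given $\mathcal L$ and a rational $\tau>0$ such that either $f^*\le\tau$ or $f^*>G\tau$. We must decide which case holds.

**Theorem 1** *For every $\varepsilon\in(0,\frac12)$ there are $\kappa>0$, $n_0$, and an NC algorithm with the following property. Given $n\ge n_0$ in unary and a NAND circuit with fixed inputs and at most $n^\kappa$ nodes, it produces a rational affine subspace $\mathcal L\subset S^n$ with $I_n\in\mathcal L$ and $0\notin\mathcal L$, such that:*

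1. *If the circuit outputs 1, there is a unit vector $\phi$ with $\phi^TX\phi=1$ for all $X\in\mathcal L$. In particular, $\min_{\mathcal L}\rho=1$.*
2. *If the circuit outputs 0, then $\min_{\mathcal L}\rho\le n^{-1/2+\varepsilon}$.*

The proof is completed in Section 5. The matrix in item 2 will be assembled from Hadamard matrices, using the following objects.

A *monomial* is a function $\lambda\chi_a$ on $\mathbb B^N$ with $|\lambda|\le1$. An *average of length $\ell$* is a function $\mathbb E_{s\in\mathbb B^\ell}f(s)$, where $f$ is a table of monomials. For example, $w_k$ and $1-w_k$ are averages of length one.

A *pattern of shape $(v,r,c)$* is a function
$$P=\mathbb E_{z\in\mathbb B^v}\ \mathbb E_{i,j\in\mathbb B^r}\ \mathbb E_{u,u'\in\mathbb B^c}\ (-1)^{i\cdot j}f(z,i,u)\,g(z,j,u'),\tag{2.3}$$
where $f$ and $g$ are tables of monomials. We call $r$ the *rank*, $z$ the *shared* bits, and $u,u'$ the *private* bits. By a change of variables, $i\cdot j$ may be replaced by any nondegenerate bilinear form over $\mathbb B$. A *bundle of shape $(v,r,c;\omega)$* is a sum of at most $2^\omega$ patterns of shape $(v,r,c)$.

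The following rules are immediate from (2.3).

- The parameters $v,c,\omega$ can be increased by padding.
- The product of two bundles is a bundle, and the shapes add.
- Multiplying a bundle by an average of length $\ell$ adds $\ell$ to $v$. So does averaging $2^\ell$ bundles of the same shape.
- A linear substitution for $w$ preserves the shape. A translation of $w$ changes only the coefficients of the monomials.

All these objects are stored as tables. The *skeleton* of an object is its collection of tables with the coefficients $\lambda$ erased. In each operation below, the skeleton of the result depends only on the skeletons of the arguments.

**Lemma 1** *Let $P_1,\dots,P_p$ be patterns with $r\ge R$ and $v+r+c\le D$, and let $n\ge2^{D+1}p$. There are unit vectors $\phi(w)\in\mathbb R^n$ and a block-diagonal $X\in S^n$ such that*
$$\sum_{k=1}^pP_k(w)=\phi(w)^TX\phi(w)\quad(w\in\mathbb B^N),\qquad \rho(X)\le p\,2^{-R/2}.$$
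*The map $\phi$ and the block structure depend only on the skeletons. The product of two coordinates of $\phi$ from one block is a rational multiple of a character.*

**Proof:**
Consider one pattern (2.3). Let $\phi_1(w)$ and $\phi_2(w)$ list the characters in the tables $f$ and $g$, multiplied by $2^{-(v+r+c)/2}$. These are unit vectors, and $P=\phi_1^TK\phi_2$ with
$$K=\Lambda_1\left(I_{2^v}\otimes2^{-r}H\otimes2^{-c}\mathbf 1\mathbf 1^T\right)\Lambda_2.$$
Here $H_{ij}=(-1)^{i\cdot j}$, and the diagonal matrices $\Lambda_1,\Lambda_2$ contain the coefficients. Hence the operator norm of $K$ is at most $2^{-r/2}$.

For each pattern take the vector $(\phi_1,\phi_2)/\sqrt{2p}$ and the block $p\begin{pmatrix}0&K\\K^T&0\end{pmatrix}$. Concatenate the vectors, form the direct sum of the blocks, and pad both with zeros. □

Thus the exponent $\frac12$ corresponds to a small number of patterns in which the shared and private bits are few compared with the rank. We first allow their number to be a large constant multiple of the rank.

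## 3 Fingerprints with certificates of polynomial size

A *fingerprint with parameters $(N,\sigma,r,v,\omega)$* is a function
$$h=\mathbb E_{s\in\mathbb B^\sigma}\chi_{D(s)}\quad\text{on }\mathbb B^N,$$
together with a representation of every $w_kh$, $1\le k\le N$, as a bundle of shape $(v,r,0;\omega)$. Note that $h(0)=1$, while the bundles certify that $h$ is small elsewhere. We can decrease $N$ by setting variables to zero.

Our first operation increases the number of variables.

**Lemma 2** *From a fingerprint with parameters $(mr,\sigma,r,v,\omega)$, where $v\ge\sigma\ge2r+1$, one obtains a fingerprint with parameters*
$$\big(m^2,\ 2\sigma,\ r,\ v+2\sigma,\ \omega+\log(8r)\big).$$

**Proof:**
View $D(s)$ as an $m\times r$ matrix, and let $X,Y$ be independent copies of it. For $W\in\mathbb B^{m\times m}$ define $h'(W)=\mathbb E\,\chi_{XY^T}(W)$. Fix an entry $(a,b)$ and put
$$H_{\xi,\zeta}=\mathbb E_{X,Y}\,\chi_{(X+e_a\xi^T)(Y+e_b\zeta^T)^T},\qquad \xi,\zeta\in\mathbb B^r.$$
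Then $H_{0,0}=h'$. With $\tilde Y=Y+e_b\zeta^T$, we have $\chi_{X\tilde Y^T}(W)=\chi_X(W\tilde Y)$. Therefore
$$(H_{\xi,\zeta}-H_{\xi+e_l,\zeta})(W)=2\,\mathbb E_Y\big[\chi_{e_a\xi^T}\cdot w_{al}h\big](W\tilde Y).$$
This is a bundle of shape $(v+\sigma,r,0;\omega+1)$. The same holds when one coordinate of $\zeta$ is changed.

Move from $(0,0)$ to $(\xi,\zeta)$ in $2r$ steps, some of which contribute zero, and average over $(\xi,\zeta)$. We find that $W_{ab}(h'-\mathbb EH_{\xi,\zeta})$ is a sum of at most $4r2^\omega$ patterns of shape $(v+\sigma+2r+1,r,0)$.

On the other hand, $W_{ab}\chi_{e_ae_b^T}=-W_{ab}$. Expanding the matrix product gives
$$W_{ab}\,\mathbb EH_{\xi,\zeta}=W_{ab}\,\mathbb E_{X,Y}\,\chi_{XY^T}\ \mathbb E_{\xi,\zeta}(-1)^{\xi\cdot\zeta}\chi_{e_a(Y\xi)^T}\,\chi_{(X\zeta)e_b^T}.$$
This is one pattern of shape $(2\sigma+1,r,0)$. □

To increase the rank we take powers. The next lemma allows the factors to use almost the same random bits.

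**Lemma 3** *Let $t\ge100$ and $d\ge1$ be integers, $R=2td$, and $\ell\ge t^3R$. There are $\ell'\in[\ell,(1+3/t)\ell]$ and maps $\Gamma_1,\Gamma_2:\mathbb B^{\ell'}\to\mathbb B^\ell$ such that, for all tables of monomials $f,g$ on $\mathbb B^\ell$,*
$$\mathbb Ef\cdot\mathbb Eg-\mathbb E_yf(\Gamma_1(y))\,g(\Gamma_2(y))$$
*is a sum of at most $4\ell2^d$ patterns of shape $(3\ell,R,0)$.*

**Proof:**
Let $\mathbb K$ be the field with $2^d$ elements and $m=\lceil\sqrt{\ell/d}\rceil$. Then $m\ge t^2$ and $\ell\le m^2d\le(1+t^{-2})^2\ell$. Regard $f,g$ as tables on $\mathbb K^{m\times m}$ which ignore the extra bits.

Let $Z,V\in\mathbb K^{m\times m}$ and $X,Y\in\mathbb K^{m\times t}$ be independent and uniform. Take $y=(Z,X,Y)$, $\Gamma_1=Z$ and $\Gamma_2=Z+XY^T$. Then
$$\ell'=m^2d\,(1+2t/m)\le(1+3/t)\ell.$$
Let $V_k$ keep the first $k$ entries of $V$ and have zeros elsewhere. Put
$$T_k=\mathbb E\,f(Z)\,g(Z+XY^T+V_k).$$
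The difference in the lemma equals $T_{m^2}-T_0$.

Let $(a,b)$ be the position of the $k$th entry. Define a linear map on $\mathbb K^t\times\mathbb K^t\times\mathbb K$ by
$$L(\xi,\zeta,\tau)=e_a(Y\xi)^T+(X\zeta)e_b^T+\tau e_ae_b^T.$$
Replace $X,Y$ by $X+e_a\xi^T$, $Y+e_b\zeta^T$, with uniform $\xi,\zeta$. This preserves their distribution and adds $L(\xi,\zeta,\xi^T\zeta)$ to $XY^T$. Next replace $Z$ by $Z+Lp$, with uniform $p$. It follows that $T_{k-1}$ and $T_k$ equal
$$\mathbb E_{Z,V,X,Y}\,\mathbb E_{p,p'}\ \nu_\lambda(p+p')\,f(Z+Lp)\,g(Z+XY^T+V_{k-1}+Lp')$$
for $\lambda=0$ and $\lambda=V_{ab}$ respectively, where
$$\nu_\lambda(\xi,\zeta,\tau)=2^d\,\mathbf 1[\tau=\xi^T\zeta+\lambda]=\sum_{\gamma\in\mathbb K}(-1)^{\operatorname{Tr}(\gamma(\tau+\xi^T\zeta+\lambda))}.$$
Here $\operatorname{Tr}:\mathbb K\to\mathbb B$ is the field trace.

The terms with $\gamma=0$ cancel in $T_k-T_{k-1}$. Let $\gamma\ne0$, write $p=(\xi,\zeta,\tau)$ and $p'=(\xi',\zeta',\tau')$, and declare $Z,V,X,Y,\tau,\tau'$ shared. The only part of the exponent which involves both $(\xi,\zeta)$ and $(\xi',\zeta')$ is
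$$\operatorname{Tr}\big(\gamma(\xi^T\zeta'+\zeta^T\xi')\big).$$
This is a nondegenerate bilinear form in dimension $2td$ over $\mathbb B$. The other signs are absorbed into the two tables. So each term is a pattern of rank $R$ with $\ell'+m^2d+2d\le3\ell$ shared bits. Over all $k$, there are at most $2m^22^d\le4\ell2^d$ terms. □

**Lemma 4** *Let $t\ge100$ and $d=8r/t$ be integers, and let $v\ge\sigma\ge16t^3r$. From a fingerprint with parameters $(N,\sigma,r,v,\omega)$ one obtains a fingerprint with parameters*
$$\big(N,\ \sigma',\ 16r,\ 6v+16\sigma,\ 16\omega+d+\log(256v)\big),\qquad \sigma\le\sigma'\le e^{45/t}\sigma.$$

**Proof:**
We use Lemma 3 with $R=16r$, always padding the shorter table. Note that $(1+3/t)^{15}\le e^{45/t}<2$.

Put $h_1=h$, and let $h_{k+1}$ be the average that Lemma 3 substitutes for $h_kh$. The new fingerprint is $h'=h_{16}$. We have
$$h^{16}-h'=\sum_{k=1}^{15}(h_kh-h_{k+1})h^{15-k}.$$
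Hence $w_a(h^{16}-h')$ is a sum of at most $120\sigma2^d$ patterns of rank $16r$, with at most $20\sigma+1$ shared bits.

It remains to represent $w_ah^{16}=g^{16}$, where $g=w_ah$. The function $g$ is both an average of length $\sigma+1$ and a bundle $M_1$ of shape $(v,r,0;\omega)$. Suppose that $M_k$ is a bundle of shape $(v_k,kr,0;k\omega)$, with $v\le v_k\le(1+3/t)^{k-1}v$.

In each product of a pattern of $M_k$ with a pattern of $M_1$, fix the $2(k+1)r$ bits which are not shared. Apply Lemma 3 to the two strings of shared bits. The maps $\Gamma_1,\Gamma_2$ do not depend on the fixed bits. So, after averaging over these bits, the main term is a pattern of rank $(k+1)r$. In the error terms we declare the fixed bits shared. This gives
$$M_kg=M_{k+1}+E_k,$$
where $E_k$ is a sum of at most $8v2^{d+(k+1)\omega}$ patterns of shape $(6v+32r,16r,0)$. Consequently,
$$g^{16}=M_{16}+\sum_{k=1}^{15}E_k\,g^{15-k}.$$
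In the last sum we use $g$ as an average. Then every pattern has at most $6v+32r+14(\sigma+1)\le6v+16\sigma$ shared bits. The total number of patterns for $w_ah'$ is at most $2^{16\omega}(1+240v2^d)\le256v\,2^{16\omega+d}$. □

Alternating the two operations at a fixed rate would lose a constant factor in $\sigma$ at each round. We avoid this by letting $\sigma/r$ first grow and then decrease geometrically, so that the losses are summable.

**Theorem 2** *For every $\theta>0$ there is a power of two $t\ge1/\theta$ with the following property. For each $r=256^Jt$, $J\ge1$, there is a fingerprint of rank $r$ with*
$$N=2^{r/t},\qquad \sigma\le v\le512t^3r,\qquad \omega\le\theta r.$$
*For fixed $\theta$, its skeleton is computable in size $2^{O(r)}$ and depth $r^{O(1)}$.*

**Proof:**
Let $t\ge2^{10}$ be a power of two. Start with
$$N_0=\sigma_0=v_0=16t^4,\qquad r_0=t,\qquad \omega_0=0,$$
and let $h$ be the average of all characters. Then $w_kh=0$ for all $k$. For $0\le j\le2J$, put
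$$\mu_j=\min\{j,2J-j\},\qquad A_j=2^{\mu_j}16^j,\qquad t_j=2^{\lfloor\mu_j/3\rfloor}t,\qquad r_j=16^jt.$$
In round $j=0,\dots,2J-1$, apply Lemma 4 with parameter $t_j$. Then apply Lemma 2 five times if $j<J$, and three times otherwise. Thus Lemma 2 is used $\log A_j$ times before round $j$.

*Length.* We have $\sum_j1/t_j\le12/t$ and $e^{540/t}<2$. Hence, by induction,
$$A_j\sigma_0\le\sigma_j\le2A_j\sigma_0.$$
In particular, $\sigma_j\ge16t_j^3r_j$. Also, $8r_j/t_j$ is an integer, and both operations preserve $v\ge\sigma$.

*Shared bits.* One round gives $v_{j+1}\le6v_j+16\sigma_j+2\sigma_{j+1}$. Since $A_{j+1}\ge8A_j$,
$$v_{j+1}/A_{j+1}\le\tfrac34\,v_j/A_j+8\sigma_0.$$
Therefore $v_j\le32A_j\sigma_0$. At the end $A_{2J}=r/t$, which gives the stated bound.

*Variables.* Number the applications of Lemma 2 by $i=0,1,\dots$. The $i$th one replaces $\log N$ by $2(\log N-\log r')$, where the current rank $r'$ is at most $16^{i+1}t$. So, after $k$ applications,
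$$2^{-k}\log N\ge4+4\log t-\sum_{i\ge0}2^{-i}(\log t+4i+4)=2\log t-12\ge1.$$
All values of $N$ and $r'$ are powers of two, so this estimate also justifies the divisibility required in Lemma 2. At the end $\log N\ge r/t$, and we discard the extra variables.

*Number of patterns.* One round gives
$$\frac{\omega_{j+1}}{r_{j+1}}\le\frac{\omega_j}{r_j}+\frac1{2t_j}+\frac{\log(256v_j)+5\log(8r_{j+1})}{16^{j+1}t}.$$
The last numerator is $O(j+\log t)$. Hence $\omega_j/r_j=O(t^{-1}\log t)$ with an absolute constant. This is at most $\theta$ for large $t$.

Finally, there are $O(J)$ operations on tables of size $2^{O(r)}$. Each consists of reindexing, arithmetic with binary matrices, and arithmetic in a field with $2^{O(r)}$ elements, which can be constructed by exhaustive search. All entries of a table are computed in parallel. □

## 4 Removing the excess dimension

We now reduce the proportion of shared and private bits. In a product of two patterns, we restrict these bits to a slightly smaller set. The main term becomes shorter, and in the error terms most of the bits concerned become a part of the rank.

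**Lemma 5** *Let $B_1,B_2$ be bundles of the same shape, and let $\delta\ge1$ be an integer.*

**(A)** *If the shape is $(v,r,0;\omega)$ and $\delta\le v/2$, then $B_1B_2$ is a sum of two bundles, of shapes*
$$(2v-\delta,\ 2r,\ 0;\ 2\omega),\qquad(0,\ v-\delta,\ 2r+\delta;\ 2\omega+\delta).$$

**(B)** *If the shape is $(0,r,c;\omega)$ and $\delta\le c/2$, then $B_1B_2$ is a sum of three bundles, of shapes*
$$(0,\ 2r,\ 2c-\delta;\ 2\omega),\qquad(0,\ 2r+c-\delta,\ c+\delta;\ 2\omega+2\delta),\qquad(0,\ 2r+2c-2\delta,\ 2\delta;\ 2\omega+2\delta).$$

**Proof:**
It suffices to treat the product of two patterns. We distinguish their tables and variables by the subscripts 1 and 2.

For $\ell\ge2\delta$, write $s\in\mathbb B^\ell$ as $(x,y)$, where $x$ belongs to the field with $2^{\ell-\delta}$ elements and $y\in\mathbb B^\delta$. Let $\pi$ be a $\mathbb B$-linear map from this field onto $\mathbb B^\delta$. The set
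$$H=\{(s_1,s_2):y_1=\pi(x_1x_2)\}$$
is parametrized by the $2\ell-\delta$ bits of $(x_1,x_2,y_2)$. The density of the uniform distribution on $H$ is
$$2^\delta\mathbf 1_H=1+E,\qquad E(s_1,s_2)=\sum_{\gamma\in\mathbb B^\delta\setminus\{0\}}(-1)^{\gamma\cdot y_1+\gamma\cdot\pi(x_1x_2)}.\tag{4.1}$$
For $\gamma\ne0$, the functional $\gamma\cdot\pi$ is nonzero. Hence the bilinear form $\gamma\cdot\pi(x_1x_2)$ is nondegenerate.

(A) Take $\ell=v$ and insert $1=(1+E)-E$, evaluated at $(z_1,z_2)$. The first term is a pattern of rank $2r$ whose shared bits parametrize $H$.

In each of the other $2^\delta-1$ terms, use $x_1,x_2$ in the roles of $i,j$ in (2.3). The first table is the entire integrand of the first pattern, multiplied by $-(-1)^{\gamma\cdot y_1}$. Its private bits are $(y_1,i_1,j_1)$. The second table is the integrand of the second pattern, with private bits $(y_2,i_2,j_2)$. No bits are shared.

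(B) Take $\ell=c$, write $E=E(u_1,u_2)$ and $E'=E(u_1',u_2')$, and insert
$$1=(1+E)(1+E')-(E+E')-EE'.$$
For the first term use the tables $f_1f_2$ and $g_1g_2$. The private bits of each parametrize $H$, which gives the first shape.

For the remaining terms, transpose the second pattern. That is, use the tables
$$f_1(i_1,u_1)\,g_2(j_2,u_2')\qquad\text{and}\qquad g_1(j_1,u_1')\,f_2(i_2,u_2).$$
The forms $i_1\cdot j_1$ and $i_2\cdot j_2$ still join the two tables. Now the bilinear forms in $E$ and $E'$ join them as well.

A term of $E$ adds $c-\delta$ to the rank, and leaves the private bits $(y_1,u_2')$ and $(u_1',y_2)$. The terms of $E'$ are symmetric. A term of $EE'$ adds $2(c-\delta)$ to the rank, and leaves the private bits $(y_1,y_2')$ and $(y_1',y_2)$. The two groups contain $2(2^\delta-1)$ and $(2^\delta-1)^2$ terms, and both numbers are at most $2^{2\delta}$. □

The next theorem is a version of the identity $1=B^k+(1-B)(1+B+\dots+B^{k-1})$ in which the term $B^k$ is replaced by patterns of nearly optimal shape.

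**Theorem 3** *Let $\eta\le\frac14$ be a power of $\frac12$, and let $C$ be a positive integer. There is an integer $K$ such that the following holds for every sufficiently large power of two $\bar r$. If $B$ is a bundle of shape $(C\bar r,\bar r,0;\eta^2\bar r)$ on $\mathbb B^N$, and $R$ is an integer in $[K\bar r,256K\bar r]$, then*
$$1=P_1+\dots+P_p+(1-B)\,Q,\tag{4.2}$$
*where $p\le2^{6\eta R}$, every $P_k$ is a pattern with*
$$r\ge R,\qquad v+r+c\le(1+4\eta)R,$$
*and $Q$ is a sum of $2^{O(R)}$ monomials. The skeletons of the $P_k$ and of $Q$ are computable from that of $B$ in size $2^{O(R)}N^{O(1)}$ and depth $(R+\log N)^{O(1)}$. All constants depend only on $\eta$ and $C$.*

**Proof:**
*A finite tree of shapes.* The root is the shape of $B$. A node with $v+c\le\eta r$ is a leaf. The children of any other node are the shapes given by (A) with $\delta=\eta v$ if $c=0$, and by (B) with $\delta=\eta c$ if $v=0$. One of $v,c$ is zero at every node.

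Along the branch of first children from the root, $v/r$ is multiplied by $1-\eta/2$ at each step. Off this branch $v=0$, and each of the three shapes in (B) multiplies $c/r$ by at most $1-\eta/2$. Hence the tree is finite. Up to the scale $\bar r$, it depends only on $\eta$ and $C$. All its parameters are dyadic multiples of $\bar r$, so they are integers when $\bar r$ is large. All ranks are positive.

Every node satisfies
$$\omega\le4\eta r.\tag{4.3}$$
Indeed, $\omega=\eta^2r$ on the first branch. For a second child in (A), the inequality $v>\eta r$ gives
$$2\eta^2r+\eta v\le3\eta v\le4\eta(1-\eta)v.$$
In (B), the values of $\omega$ and $r$ are doubled. In the last two shapes, $\omega$ gains a further $2\eta c$, while $r$ gains at least $(1-\eta)c$. This preserves (4.3).

Choose $K$ so that the sum of $v+r+c$ over all nodes is at most $\eta K\bar r$. This sum is then at most $\eta R$.

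*Expansion.* We maintain a sum of formal products of bundles, in which each factor is labelled by a node with its shape. We start with the empty product $1$ and with $Q=0$. To each product $\Pi$ we apply the first possible rule below.

1. If two factors have the same label and this label is not a leaf, expand their product by Lemma 5. This replaces $\Pi$ by two or three products.
2. If the sum of the ranks in $\Pi$ is less than $R$, replace $\Pi$ by $\Pi B$ and add $\Pi$ to $Q$. The new factor is labelled by the root.
3. Declare $\Pi$ finished.

Each rule preserves the identity $1=\sum\Pi+(1-B)Q$.

Give a factor at depth $k$ of the tree the weight $2^k$. Rule 1 preserves the total weight of a product, and rule 2 increases it by one. Since the tree is finite, there is a constant $\gamma>0$ such that the rank of each factor is at least $\gamma\bar r$ times its weight. Thus rule 2 is used at most $1+256K/\gamma$ times along any branch of the expansion. Rule 1 decreases the number of factors, so it is used no more often. The whole expansion therefore has a bounded number of steps. This proves the claims about $Q$ and about computability.

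*Finished products.* Multiply out a finished product into one bundle, of shape $(v,r,c;\omega)$. Then $r\ge R$.

Just before the last use of rule 2, the total rank was below $R$ and the non-leaf labels were distinct. Each later use of rule 1 merged the newest factor with an older one. So the finished product consists of some of those older factors and one more factor. Hence $r\le(1+\eta)R$.

The factors labelled by leaves contribute at most $\eta r$ to $v+c$. The other factors have distinct labels and contribute at most $\eta R$. Together with (4.3), this gives
$$v+r+c\le(1+\eta)^2R+\eta R\le(1+4\eta)R,\qquad \omega\le5\eta R.$$
There are boundedly many finished products, so $p\le2^{6\eta R}$ for large $\bar r$. □

## 5 Reduction from circuit evaluation

**Proof of Theorem 1:**
*Parameters.* Let $\eta\le\varepsilon/12$ be a power of $\frac12$. Take $t$ from Theorem 2 for $\theta=\eta^2/4$, and take $K$ from Theorem 3 for $C=512t^3+1$.

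Let $R$ be the largest integer with $2^{(1+11\eta)R}\le n$. Let $\bar r$ be the largest number of the form $256^Jt$ not exceeding $R/K$. Put $\kappa=1/(512Kt)$. For large $n$ we have $R\ge\frac12\log n$, so the number $N$ of circuit nodes satisfies $N\le n^\kappa\le2^{\bar r/t}$. Let $h$ be the fingerprint of rank $\bar r$ from Theorem 2, restricted to $N$ variables.

Number the nodes in topological order, with the output last. For $w\in\mathbb B^N$, let $b_k(w)$ equal 1 if $w$ violates the condition at node $k$, and 0 otherwise. The condition is either a prescribed input value or a NAND relation. Put $b_{N+1}=1-w_N$. Each $b_k$ depends on at most three variables. Let $w^*$ be the vector of true node values.

*A certificate for output 0.* Suppose that $w^*_N=0$. Put $x=w+w^*$ and
$$h_k(w)=h(x_1,\dots,x_k,0,\dots,0),\qquad \Delta_k=h_{k-1}-h_k.$$
Since $h_0=1$, we have $1=\sum_{k=1}^N\Delta_k+h_N$. Note that $\Delta_k$ vanishes when $x_k=0$.

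For an input node, this means that $\Delta_k=b_k\Delta_k$. For a gate $k$ with arguments $i,j<k$, we have
$$\Delta_k=x_i\Delta_k+(1-x_i)x_j\Delta_k+b_k(1-x_i)(1-x_j)\Delta_k.$$
Indeed, if $x_i=x_j=0$ and $x_k=1$, then gate $k$ is violated. Finally, $h_N=x_Nh_N+b_{N+1}h_N$.

For $i\le k$, the function $x_ih_k$ is obtained from $w_ih$ by an affine substitution. Collecting terms, we get
$$1=B+\sum_{k=1}^{N+1}b_kq_k.\tag{5.1}$$
Here each $q_k$ is a sum of $2^{O(\bar r)}$ monomials. The function $B$ is a sum of at most $4N2^{\theta\bar r}\le2^{\eta^2\bar r}$ patterns of shape $(C\bar r,\bar r,0)$. Applying Theorem 3 to $B$ and substituting (5.1) in (4.2), we obtain
$$1=P_1+\dots+P_p+\sum_{k=1}^{N+1}b_k\,q_kQ.\tag{5.2}$$

*The instance.* The vector $w^*$ enters this construction only through a translation, so it affects no skeleton. We can therefore compute all the skeletons in NC, for any circuit, by formally using $0$ in place of $w^*$.

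Let $\Sigma$ be the set of characters in the formal expansions of the products $q_kQ$, before any cancellation. It has $n^{O(1)}$ elements. For large $n$ we have $2^{(1+4\eta)R+1}p\le n$, so Lemma 1 supplies a map $\phi$ and a block structure. Let $\mathcal L$ consist of all $X\in S^n$ with this block structure such that, as a function of $w$,
$$1-\phi(w)^TX\phi(w)\ \in\ \operatorname{span}\{b_k\chi:\ 1\le k\le N+1,\ \chi\in\Sigma\}.\tag{5.3}$$
Comparing the coefficients of characters turns (5.3) into a rational linear system of polynomial size, in $X$ and the multipliers. Eliminating the multipliers gives a description of $\mathcal L$ in NC. Since $\phi(w)$ is a unit vector, $I_n\in\mathcal L$.

If the circuit outputs 1, all $b_k$ vanish at $w^*$. Then (5.3) gives $\phi(w^*)^TX\phi(w^*)=1$ for every $X\in\mathcal L$.

If the circuit outputs 0, then (5.2) and Lemma 1 give $X\in\mathcal L$ with
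$$\rho(X)\le2^{-(1/2-6\eta)R}\le2\,n^{-\frac{1/2-6\eta}{1+11\eta}}\le2\,n^{-1/2+11.5\eta}\le n^{-1/2+\varepsilon}$$
for large $n$.

It remains to test in NC whether $0\in\mathcal L$. If so, the circuit outputs 0, and we return instead the line through $I_n$ and $\frac1ne_1e_1^T$. □

## 6 General spectral functions

Let $S_0^n$ be the space of traceless symmetric matrices. A *spectral gauge* is a convex, positively homogeneous function $F$ on $S_0^n$ which is positive away from the origin and satisfies $F(UXU^T)=F(X)$ for all orthogonal $U$. We do not assume that $F(-X)=F(X)$. We exclude the trace because rescaling this one coordinate could make $\alpha$ arbitrarily small for a trivial reason.

For $M\in S^n$, put $M^\circ=M-\frac{\operatorname{tr}M}nI_n$. Let $Z_k=(I_k\oplus0)^\circ$ and $\bar k=\min\{k,n-k\}$. Denote by $s_k(X)$ the sum of the $k$ largest eigenvalues of $X$. The matrices $Z_k$ determine the asphericity up to a logarithm.

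**Lemma 6** *Let $F$ be a spectral gauge and $X\in S_0^n$. For $1\le k<n$,*
$$F(X)\ge F(Z_k)\,s_k(X)/\bar k.\tag{6.1}$$
*For $1\le j\le k\le n/2$,*
$$s_k(X)\ge\tfrac12s_j(X),\qquad \tfrac12F(Z_j)\le F(Z_k)\le\tfrac{2k}jF(Z_j).\tag{6.2}$$
*If $0\preceq M\preceq I_n$ and $\operatorname{rank}M\le k\le n/2$, then*
$$F(M^\circ)\le2F(Z_k).\tag{6.3}$$
*Finally, with $\psi_k=F(Z_k)/\sqrt{\bar k}$,*
$$\frac1{\alpha(F)}\le2(1+\ln n)\,\frac{\max_k\psi_k}{\min_k\psi_k}.\tag{6.4}$$

**Proof:**
Take $X$ diagonal, with entries $\lambda_1\ge\dots\ge\lambda_n$. Average it over the permutations of the first $k$ and of the last $n-k$ entries. This does not increase $F$, and the result is $\frac{n\,s_k(X)}{k(n-k)}Z_k$. Since $k(n-k)/n\le\bar k$, we get (6.1).

The sequence $s_j(X)$ is concave and $s_n(X)=0$, which gives the first inequality in (6.2). The other two follow from (6.1), since $s_j(Z_k)=s_k(Z_j)=j(1-k/n)\ge j/2$. The matrix $M$ is a convex combination of orthogonal projectors of rank at most $k$, so (6.2) implies (6.3).

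Put $d_k=\lambda_k-\lambda_{k+1}$, so that $X=\sum_{k<n}d_kZ_k$. Summation by parts and the Cauchy–Schwarz inequality give
$$\Theta:=\sum_{k<n}d_k\sqrt{\bar k}=\sum_{k=1}^n\lambda_k\Big(\sqrt{\bar k}-\sqrt{\overline{k-1}}\Big)\le\sqrt{2(1+\ln n)}\,\|X\|_F.$$
By subadditivity, $F(X)\le\Theta\max_k\psi_k$. By (6.1),
$$\|X\|_F^2=\sum_{k<n}d_ks_k(X)\le\Theta\,F(X)/\min_k\psi_k.$$
These two estimates prove (6.4). □

**Theorem 4** *Let $F_n$ be spectral gauges on $S_0^n$ such that the values $F_n(Z_k)$ can be computed within a factor of two in NC, with $n$ given in unary. Let $\varepsilon\in(0,1]$, and assume that $1/\alpha(F_n)\ge n^\varepsilon$ for all large $n$. Then the gap problem for $F_n$ with factor $n^{-\varepsilon}/\alpha(F_n)$ is P-hard.*

**Proof:**
Write $F=F_n$, $\nu=\varepsilon/3$ and $m_0=\lceil n^\nu\rceil$. The matrix $Z_{n-k}$ is orthogonally similar to $-Z_k$, and we may replace $F(X)$ by $F(-X)$. So, by (6.4), we can find in NC indices $k,l\le n/2$ and a sign $s$ such that
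$$\Delta:=\frac{F(Z_k)/\sqrt k}{F(sZ_l)/\sqrt l}=\Omega\Big(\frac1{\alpha(F)\ln n}\Big).$$

We adjust the indices so that their ratio is a large even integer. Let $a\le b$ be the numbers $k,l$ in increasing order. If $b\ge2m_0a$, put $m=\lfloor b/(2a)\rfloor$ and $a'=a$. Otherwise put $m=m_0$ and $a'=\max\{1,\lfloor a/(2m_0)\rfloor\}$. Replace $a,b$ by $a',2ma'$.

For large $n$, both indices remain at most $n/2$, and each changes by a factor of at most $4m_0$. By (6.2), applied to $F(X)$ and to $F(-X)$, the value $\Delta$ decreases by a factor of at most $16m_0$.

Now $n^\nu\le m\le n$. Take $n$ to be a sufficiently large polynomial in the size of a given circuit. Theorem 1, with $\nu$ in place of $\varepsilon$, gives $\mathcal L\subset S^m$. Choose a rational $\beta$ between $m^{-1/2+\nu}$ and $2m^{-1/2+\nu}$. We may assume that $\beta\le\frac16$.

*Case 1: $l=2mk$.* Minimize $F(M^\circ)$ over the matrices
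$$M=\big[\big((X\oplus(-X))+s\beta I_{2m}\big)\otimes I_k\big]\oplus0,\qquad X\in\mathcal L.$$
If the circuit outputs 1, then each $M$ has $k$ eigenvalues which are at least $1-\beta$, and $|\operatorname{tr}M|/n\le\beta$. Thus $s_k(M^\circ)\ge k/2$, and (6.1) gives $f^*\ge\frac12F(Z_k)$.

If it outputs 0, take $X\in\mathcal L$ with $\rho(X)\le\beta$. Then $0\preceq sM/(2\beta)\preceq I_n$, and this matrix has rank at most $l$. By (6.3), $f^*\le4\beta F(sZ_l)$.

*Case 2: $k=2ml$.* Let
$$\mathcal L^*=\{Y\in S^m:\langle X,Y\rangle=1\text{ for all }X\in\mathcal L\}.$$
This affine subspace is nonempty because $0\notin\mathcal L$. Its elements have trace one because $I_m\in\mathcal L$. Minimize $F(M^\circ)$ over the matrices
$$M=(sY\otimes I_l)\oplus0,\qquad Y\in\mathcal L^*.$$
If the circuit outputs 1, then $\phi\phi^T\in\mathcal L^*$, and so $f^*\le F(sZ_l)$.

If it outputs 0, then every $Y\in\mathcal L^*$ has nuclear norm at least $1/\beta$. The positive eigenvalues of $sY$ therefore sum to at least $\frac12(1/\beta-1)$. Since $|\operatorname{tr}M|=l$, for some $j\le ml$ we have
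$$s_j(M^\circ)\ge\tfrac l2(1/\beta-1)-l\ge\frac l{4\beta}.$$
By (6.1) and (6.2), $f^*\ge\frac l{8\beta k}F(Z_k)$.

In both cases the feasible affine subspace is computable in NC. It avoids the origin, since $M$ is nonzero and has a zero block. In both cases the ratio of the two bounds on $f^*$ is
$$\frac\Delta{8\beta\sqrt{2m}}=\Omega\Big(\frac{n^{-2\nu}}{\alpha(F)\ln n}\Big).$$
For large $n$, this exceeds $n^{-\varepsilon}/\alpha(F)$ by any prescribed constant factor. So a suitable threshold $\tau$ is computable in NC. In Case 1 we negate the circuit first, so that the small value always corresponds to the output 1. □

## 7 Application examples

### 7.1 Spectral radius

Consider the problem of [17, Section 5.2],
$$\min_x\ \rho\Big(A_0+\sum_{i=1}^qx^{(i)}A_i\Big).$$
Its gap problem with factor $\sqrt n$ is in NC: it suffices to test whether $\|X_0\|_F^2\le n\tau^2$. By Theorem 1, applied with $\varepsilon/2$, the gap problem with factor $n^{1/2-\varepsilon}$ is P-hard. It is solvable in polynomial time by the ellipsoid method [9], and hence it is P-complete.

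This restricts iterative methods of every kind. Suppose that a method attains the factor $n^{1/2-\varepsilon}$ with polynomial total work, in $n^{o(1)}$ iterations of polylogarithmic depth each. The iterations may include linear solves and changes of metric. Then every problem in P has circuits of polynomial size and subpolynomial depth.

In the other direction, estimate (4.10) of [17] shows that $k$ gradient steps attain the factor $1+4\sqrt n/(k+1)$, if the radius is within a factor of two of its ideal value. The $O(\ln n)$ candidate radii can be tried in parallel. So $O(n^\varepsilon)$ steps suffice to gain the factor $n^\varepsilon$. Our result says that some power of $n$ is also necessary, unless all of P admits the speedup just described.

### 7.2 Schatten norms

Let $F$ be the Schatten $p$-norm, with fixed rational $p\ge1$ or $p=\infty$. Both on $S^n$ and on $S_0^n$, the value $1/\alpha(F)$ has the order $n^{|1/2-1/p|}$. By (2.2), the projection attains the factor $n^{|1/2-1/p|}$. By Theorem 4, the factor
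$$n^{|1/2-1/p|-\varepsilon}$$
is P-hard for every $\varepsilon\in(0,|1/2-1/p|)$. In particular, for nuclear norm minimization under linear equations, the least-squares solution has the best exponent available in NC, unless P = NC.

### 7.3 Maximal eigenvalue

Let $F=\lambda_{\max}$ on $S_0^n$. This is the matrix counterpart of the nonsymmetric function in [17, Lemma 1]. Here
$$\gamma_0=\frac1{\sqrt{n(n-1)}},\qquad\gamma_1=\sqrt{\frac{n-1}n},\qquad\frac1{\alpha(F)}=n-1.$$
The projection attains the factor $n-1$, while the factor $n^{1-\varepsilon}$ is P-hard for every $\varepsilon\in(0,1)$.

All these thresholds are expressed in the order of the matrices, and the hard instances are general affine subspaces. The construction uses off-diagonal entries in an essential way. It does not determine the corresponding exponent for the vector norms $\ell_1$ and $\ell_\infty$.
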